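# Pricing Bridges Toward One Destination: A Quasi-Polynomial Approximation Scheme for Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** An operator sets nonnegative tariffs on some arcs of a directed network, after which $n$ clients travel on cheapest paths. Maximizing revenue is hard to approximate even if no path contains two tariff arcs, the case known as river tariff pricing. It is harder still if every client must be served. We show that both problems have a deterministic quasi-polynomial time approximation scheme when the clients share a destination and the network is planar or, more generally, excludes a fixed minor. The scheme allows arbitrary costs, demands and reservation costs, and it serves any prescribed set of clients. It extends to networks in which every walk contains at most polylogarithmically many tariff arcs. Neither the excluded minor nor the common destination can be dropped. In general networks, the all-service problem is NP-hard to approximate within $n^{1-\varepsilon}$, which closes a gap left by Bouhtou et al. With two destinations attached to a planar network, river tariff pricing is APX-hard, and the all-service problem is NP-hard to approximate within $n^{1/2-\varepsilon}$.

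## 1. INTRODUCTION

Network pricing is a game with two stages. First an operator announces tariffs for the arcs she owns. Then each client picks a cheapest route, or turns to a competitor if all routes are too expensive. Bouhtou, Grigoriev, van Hoesel, van der Kraaij, Spieksma, and Uetz [6] singled out the case in which a route contains at most one tariff arc, so that the tariff arcs act as bridges over a river. They also introduced a regulated version, in which the operator must serve every client.

Their analysis begins by replacing shortest paths with direct arcs. They remark that this step may destroy properties such as planarity. The problem that remains is unit-demand pricing with arbitrary valuations, for which strong inapproximability results are now known.

We ask what the operator gains by keeping the network. If it is planar and the clients share a destination, then in quasi-polynomial time she can come arbitrarily close to the optimal revenue, with or without regulation.

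### 1.1. Model

We are given a directed graph $G$ with $m$ *tariff arcs*. Every other arc is a *fixed arc* with a nonnegative integer cost. Client $k\in\{1,\dots,n\}$ has an origin $s_k$, a destination $t_k$, a positive integer demand $d_k$, and a nonnegative integer *reservation cost* $u_k$. The reservation cost describes her best alternative to the operator. That alternative need not be part of $G$, but we assume that no $(s_k,t_k)$-path of fixed arcs costs less than $u_k$.

The operator chooses a tariff $\tau_a\ge0$ for each tariff arc $a$. If a cheapest $(s_k,t_k)$-path then costs at most $u_k$, client $k$ takes such a path and pays $d_k$ times the sum of its tariffs. Ties are broken in favor of the operator.

Client $k$ is *served* if some $(s_k,t_k)$-path containing a tariff arc costs at most $u_k$. In that case one of her cheapest paths contains a tariff arc. The input declares some clients *mandatory*, and tariffs are *feasible* if they serve all of these. We assume that zero tariffs are feasible, since otherwise no tariffs are. We write $\Pi^*$ for the optimal revenue of feasible tariffs and $L$ for the input length.

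The network has *at most $r$ rivers* if no directed walk traverses tariff arcs more than $r$ times. No cycle then contains a tariff arc, so shortening a walk to a path keeps all its tariff arcs. For $r=1$, we obtain the *river tariff pricing* problem (RTP) of [6] if no client is mandatory, and the *all-service* RTP if all clients are.

We call $G$ *$K_h$-minor-free* if its underlying undirected graph is, and we always take $h\ge4$. The clients have a *common destination* if $t_k=t$ for all $k$.

### 1.2. Applications

Suppose that commuters cross a river to reach a city. The far bank can be replaced by one fixed arc from the end of each bridge to $t$. If the roads on the near bank form a planar graph, the resulting network is $K_6$-minor-free. One-way streets and competing bridges are allowed. A sequence of $r$ toll cordons, each of which can only be crossed inward, gives $r$ rivers.

The same model describes a firm with several outlets on a road network. Each customer minimizes travel cost plus purchase price, and a purchase is a tariff arc from an outlet to an artificial node $t$. Mandatory clients express a universal service obligation.

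Reversing all arcs gives the case of a common origin, as in the shortest paths tree game of Bilò et al. [3].

### 1.3. Related Work

The general problem was formulated by Labbé, Marcotte, and Savard [17]. Roch, Marcotte, and Savard [20] give an $O(\log m)$-approximation for a single client.

Bouhtou et al. [6] prove that RTP is APX-hard; see also Guruswami et al. [14]. They show that a uniform tariff achieves the ratios $m$ and $1+\ln\sum_k d_k$. For the all-service RTP they give an $n$-approximation and prove NP-hardness of approximation within $m^{1-\varepsilon}$ and $n^{1/2-\varepsilon}$.

Later work left little room for improvement on general networks. Briest, Hoefer, and Krysta [8] exclude a ratio of $m^{\varepsilon}$ for some $\varepsilon>0$, unless NP has randomized subexponential algorithms. Chalermsook et al. [10] exclude $\log^{1-\varepsilon}(m+n)$ unless NP has quasi-polynomial algorithms. Chalermsook, Laekhanukit, and Nanongkai [12] exclude $m^{1/2-\varepsilon}$ under the Exponential Time Hypothesis. These bounds hold with a common destination, because any RTP instance can be redrawn with direct arcs from the origins to the bridges and with all bridges ending in $t$.

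The closest positive result we know is due to Chalermsook, Elbassioni, Nanongkai, and Sun [11]. They give a quasi-polynomial scheme for pricing products with two attributes, where a client buys the cheapest product that meets her two requirements. This is RTP on a directed grid whose fixed arcs all have cost zero, with bridges from grid nodes to $t$ and no mandatory clients.

Our algorithm belongs to the family of separator-based schemes begun by Adamaszek and Wiese [1]. Pilipczuk, van Leeuwen, and Wiese [19] developed such schemes for packing and covering in planar graphs. Bonnet and Chang [5] recently gave one for weighted independent set in graphs whose separators are strongly sublinear in the number of edges. Our setting has two additional difficulties. The objects that make up a solution can overlap arbitrarily, and each mandatory client imposes a hard constraint that may involve all the bridges. We credit individual tools where they are used.

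### 1.4. Our Results

In Section 2 we consider $K_h$-minor-free networks with a common destination and at most $r$ rivers. For any set of mandatory clients, we compute feasible tariffs with revenue at least $(1-\varepsilon)\Pi^*$ in time $2^{\mathrm{poly}(h,r,1/\varepsilon,\log L)}$. To our knowledge, no constant-factor approximation in quasi-polynomial time was known even for one river in a planar network.

In Section 3 we remove the excluded minor and the common destination in turn. Without the former, the all-service RTP is NP-hard to approximate within $n^{1-\varepsilon}$, so the $n$-approximation of [6] has the best possible exponent. With two destinations and one river, neither problem has a quasi-polynomial scheme on $K_7$-minor-free networks, unless NP has quasi-polynomial algorithms.

## 2. MINOR-FREE NETWORKS: AN APPROXIMATION SCHEME

**THEOREM 1:** There is a deterministic algorithm that, given $h$, $r\ge1$, $\varepsilon\in(0,1)$, and an instance with a common destination on a $K_h$-minor-free network with at most $r$ rivers, computes feasible tariffs with revenue at least $(1-\varepsilon)\Pi^*$. Its running time is $2^{\mathrm{poly}(h,r,1/\varepsilon,\log L)}$.

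We first recast pricing as the choice of a set of priced routes, called offers. A sale takes place when one offer is open and all better offers are closed. We then guess a small sample of the optimal sales. Once the decisions forced by the sample are made, two random optimal sales rarely interact. This lets us split the problem at a small loss. Finally, we open all offers that lie between the parts, which satisfies every service constraint not confined to one part.

### 2.1. From Tariffs to Offers

We may assume that $1/\varepsilon\ge2$ is an integer and that every node can reach $t$. Let $U=\max_k u_k$. Let $P$ consist of $0$ and all numbers $(1+\varepsilon^2)^i/4\le U+1$ with $i=0,1,2,\dots$. The second half of the next proof is the usual discount argument from item pricing; see, e.g., [15].

**LEMMA 1:** Some feasible tariffs with values in $P$ have revenue at least $(1-3\varepsilon)\Pi^*$.

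**PROOF:** Take feasible tariffs, and let $\varphi(v)$ be the cost of a cheapest $(v,t)$-path. Choose $\xi\in[0,1)$ uniformly and put $\varphi'(v)=\lfloor\varphi(v)+\xi\rfloor$. Give each tariff arc $(v,w)$ the tariff $\max\{0,\varphi'(v)-\varphi'(w)\}$.

Every arc $(v,w)$ now costs at least $\varphi'(v)-\varphi'(w)$, with equality on the formerly cheapest paths. These paths therefore remain cheapest, and their expected payments are unchanged. Moreover, $\varphi(s_k)\le u_k$ implies $\varphi'(s_k)\le u_k$. Hence some optimal solution $\tau$ is integral. We may cap its tariffs at $U+1$.

Let $\tau'_a$ be the largest element of $P$ not exceeding $(1-\varepsilon)\tau_a$. Lowering tariffs preserves feasibility, and
$$\varepsilon\tau_a\le\tau_a-\tau'_a\le(\varepsilon+\varepsilon^2)\tau_a .$$
Consider a paying client. Let $p$ and $\tilde p$ be the sums of the tariffs $\tau$ on her old and new paths. The new path received at least as large a discount as the old one, so $(\varepsilon+\varepsilon^2)\tilde p\ge\varepsilon p$. Per unit, she now pays at least $(1-\varepsilon-\varepsilon^2)p/(1+\varepsilon)\ge(1-3\varepsilon)p$. □

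We scale all monetary amounts so that $P$ consists of integers. Let $\operatorname{dist}(v,w)$ be the least cost of a $(v,w)$-path of *fixed* arcs, or $\infty$ if there is none.

*Offers* are defined recursively. The empty offer $\bot$ has location $t$, cost $0$, and price $0$. Let $a$ be a tariff arc, let $p\in P$, and let $y$ be an offer with $\operatorname{dist}(\operatorname{head}a,\operatorname{loc}y)<\infty$. Then $x=(a,p,y)$ is an offer with *first arc* $a$ and *successor* $y$, and
$$\begin{aligned}
\operatorname{loc}x&=\operatorname{tail}a,\\
\operatorname{cost}x&=p+\operatorname{dist}(\operatorname{head}a,\operatorname{loc}y)+\operatorname{cost}y,\\
\operatorname{price}x&=p+\operatorname{price}y .
\end{aligned}$$
The set $I$ of offers has size at most $(m|P|+1)^r$.

Number the offers $1,\dots,|I|$ by decreasing price, breaking ties lexicographically by their sequences of pairs $(a,p)$. Define
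$$\omega(x)=\operatorname{cost}x+\frac{\text{number of }x}{|I|+1},\qquad \operatorname{val}_v(x)=\operatorname{dist}(v,\operatorname{loc}x)+\omega(x).$$
At a node $v$, smaller values are better, and no two finite values coincide. For offers that begin with the same pair, the numbering gives
$$\omega(a,p,y')<\omega(a,p,y)\iff \operatorname{val}_{\operatorname{head}a}(y')<\operatorname{val}_{\operatorname{head}a}(y).\tag{1}$$

A *ball* is a set $B(v,\theta)=\{x:\operatorname{val}_v(x)\le\theta\}$ with $\theta$ real. Client $k$ can afford exactly the offers in $B(s_k,u_k+1)$. For $x=(a,p,y)$ we write
$$B^+(x)=B\big(\operatorname{head}a,\operatorname{val}_{\operatorname{head}a}(y)\big).$$

A *selection* is a set $Z\subseteq I$ containing $\bot$. Its members are *open*, and the other offers are *closed*. It is feasible if it obeys two kinds of *rules*:

- **Conditional rules.** If an offer $x\ne\bot$ is open, then $Z$ meets $B^+(x)$. We call $x$ the *premise* of this rule.
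- **Unconditional rules.** For each mandatory client $k$, the set $Z$ meets $B(s_k,u_k+1)\setminus\{\bot\}$.

A *contract* is a pair $q=(k,x)$ of a client and an offer $x\ne\bot$ that she can afford. Its weight is $d_k\operatorname{price}x$. Let $x=x_0,x_1,\dots,x_j=\bot$ be the sequence of successors. The balls of $q$ are
$$B_0=B\big(s_k,\operatorname{val}_{s_k}(x_0)\big),\qquad B_{i+1}=B^+(x_i)\quad(0\le i<j).$$
There are at most $r+1$ of them, and their union is the *scope* $S_q$. The contract is *fulfilled* if $Z\cap B_i=\{x_i\}$ for all $i$. The weight of $Z$ is the total weight of the contracts it fulfills.

**LEMMA 2:** (i) For any feasible tariffs with values in $P$, some feasible selection has weight at least their revenue. (ii) From a feasible selection we can compute, in time polynomial in $|I|$, $L$ and $1/\varepsilon$, feasible tariffs whose revenue is at least its weight.

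**PROOF:** (i) Open the offers all of whose pairs have the form $(a,\tau_a)$. Successors of open offers are open, so the conditional rules hold. The tariff arcs of a path serving client $k$ define an open offer that she can afford. Hence the unconditional rules hold.

Let $k$ pay a positive amount, and let $x$ be the best open offer at $s_k$. Open offers describe walks to $t$, and ties in cost are broken by price. So $x$ is affordable, and its price is at least her payment per unit.

For the contract $(k,x)$ we have $Z\cap B_0=\{x_0\}$. Suppose that $Z\cap B_i=\{x_i\}$, where $x_i=(a,p,x_{i+1})$. An open offer $y\ne x_{i+1}$ in $B_{i+1}$ would, by (1), give a second open offer $(a,p,y)$ in $B_i$. By induction, the contract is fulfilled.

(ii) Put $\Phi(v)=\min_{x\in Z}\{\operatorname{dist}(v,\operatorname{loc}x)+\operatorname{cost}x\}$. If a tariff arc begins no open offer, give it tariff $U+1$ and regard it as deleted. For any other tariff arc $a$, take the open offer $x=(a,p,y)$ with least $\omega$, and set
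$$\tau_a=\operatorname{cost}x-\Phi(\operatorname{head}a).$$
The rule with premise $x$ gives $\tau_a\ge p\ge0$.

We claim that $\Phi(v)$ is the cost of a cheapest $(v,t)$-path. It is a lower bound, because $\Phi(t)=0$ and every remaining arc $(v,w)$ of cost $c$ satisfies $\Phi(v)\le c+\Phi(w)$.

For the converse, use induction on the largest number of tariff arcs in a walk from $v$. The offer $\bot$ corresponds to a path of fixed arcs. Let $x$ be any other open offer of finite value at $v$, with first arc $a$. Travelling to $a$, crossing it, and continuing optimally costs
$$\operatorname{dist}(v,\operatorname{loc}x)+\tau_a+\Phi(\operatorname{head}a)\le\operatorname{dist}(v,\operatorname{loc}x)+\operatorname{cost}x .$$
This proves the claim. With the unconditional rules, it also shows that all mandatory clients are served.

Finally, let $(k,x)$ be fulfilled. Each $x_i=(a,p,x_{i+1})$ is the best open offer with first arc $a$, and $x_{i+1}$ is the best open offer at $\operatorname{head}a$. Thus $\tau_a=p$. The route described by $x$ therefore costs $\Phi(s_k)\le u_k$, and client $k$ pays at least $d_k\operatorname{price}x$. No client has two fulfilled contracts. □

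### 2.2. Balls and Separators

The definitions of values and balls make sense for any finite set of *sites* $x$, each with a location in $G$ and a real weight $\omega(x)$. A site may also have a *marked node*, adjacent in $G$ to its location. For an offer, this is the head of its first arc.

The *owner* of a node $v$ is the site of least finite value at $v$, if there is one. Ties are broken by a fixed order of the sites.

The next lemma uses the known device of contracting Voronoi cells; see Bousquet et al. [7] and, in particular, Browne and Chang [9]. We prove the form that we need.

**LEMMA 3:** For any set of sites in a $K_h$-minor-free network, we can compute in polynomial time a $K_h$-minor-free graph $D$ on the sites with two properties. Every nonempty ball induces a connected subgraph. Every site is equal or adjacent to the owner of its marked node, if that owner exists.

**PROOF:** Let $w$ lie on a shortest path of fixed arcs from $v$ to $\operatorname{loc}x$. If $y$ precedes $x$ at $w$, then
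$$\operatorname{val}_v(y)\le\operatorname{dist}(v,w)+\operatorname{val}_w(y)\le\operatorname{dist}(v,w)+\operatorname{val}_w(x)=\operatorname{val}_v(x).\tag{2}$$
If equality holds throughout, the tie is again broken in favor of $y$. So $y$ precedes $x$ at $v$.

Call the set of nodes owned by $x$ its *cell*. By (2), a nonempty cell is connected and contains $\operatorname{loc}x$. Delete the nodes without an owner and contract the cells. This gives a minor of $G$ on the sites with nonempty cells.

Join each remaining site to the owner of its location and to the owner of its marked node, if any. These two owners are equal or adjacent. Attaching a new vertex to a clique of size at most two creates no $K_h$ minor, since $h\ge4$. This defines $D$, and the second property is immediate.

Now let $x\in B(v,\theta)$. By (2), the owners of the nodes on a shortest path from $v$ to $\operatorname{loc}x$ all belong to this ball. They form a walk in $D$ from the owner of $v$ to $x$ or to a neighbor of $x$. Hence the ball is connected. □

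Two vertex sets of a graph *touch* if they intersect or are joined by an edge. The *touching graph* of a family of sets has one vertex for each member, with two members adjacent when they touch. We write $N[A]$ for the closed neighborhood of a vertex set $A$, and we put
$$\chi=1-\frac1{2h^2}.$$

The following is a variant of the separator theorems of Lee [18] and of Korhonen and Lokshtanov [16]. Building a minor from random paths follows [4, 16]. Our proof needs no flow duality.

**LEMMA 4:** Let $M\ge2$, and let $\Gamma$ be the touching graph of at most $M$ nonempty connected sets in a $K_h$-minor-free graph $D$. Let $\rho\ge1$ be an integer, and put
$$\zeta=\frac1{(\rho+1)h^8},\qquad \lambda=h^2(\rho+1)\lceil\zeta^{-1}\ln(2M)\rceil .$$
There is a set $A$ of at most $\lambda$ vertices such that, in $\Gamma-N[A]$, each vertex has at most $\chi|V(\Gamma)|$ vertices within distance $\rho$.

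**PROOF:** Suppose not. Write $V=V(\Gamma)$ and $H=h^2$. Starting with $A_0=\emptyset$, we perform the following step for $i=1,\dots,H$.

In $\Gamma-N[A_{i-1}]$, choose a vertex $z_i$ and a set $Y_i$ of more than $\chi|V|$ vertices within distance $\rho$ of it. For each $y\in Y_i$, fix a path $\pi_i(y)$ from $z_i$ to $y$ in that graph with at most $\rho+1$ vertices.

Call $v\in V$ *$i$-popular* if $N[v]$ meets more than $\zeta|V|$ of these paths. A random sample of $\lceil\zeta^{-1}\ln(2M)\rceil$ paths misses the neighborhood of a given popular vertex with probability at most $1/(2M)$. So some sample misses none. Add the vertices of its paths to $A_{i-1}$ to obtain $A_i$. Then $|A_i|\le\lambda$, and every $i$-popular vertex lies in $N[A_i]$.

The set $Y=\bigcap_iY_i$ has more than $|V|/2$ elements. Draw $y_1,\dots,y_H$ independently and uniformly from $Y$. Let $i<i'$ and $j\ne j'$, and condition on $y_{j'}$. No vertex of $\pi_{i'}(y_{j'})$ is $i$-popular. Hence $\pi_i(y_j)$ touches this path with probability at most $2(\rho+1)\zeta$. There are fewer than $H^4/2$ such quadruples, so for some outcome none of these events occurs.

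Assign to the edge $ij$ of $K_{H,H}$ the union of the sets along $\pi_i(y_j)$. This union is connected in $D$. Edges with a common end receive intersecting sets, and disjoint edges receive disjoint sets.

Replace each edge of $K_h$ by a path with four edges. The resulting graph is bipartite with at most $h^2$ vertices on each side, so it is a subgraph of $K_{H,H}$. For a vertex $u$ of $K_h$, let $W_u$ be the union of the sets assigned to the edges at $u$. For an edge $uv$ of $K_h$, let $W_{uv}$ be the union of the sets assigned to the two middle edges of its path.

All these sets are connected, and $W_{uv}$ meets both $W_u$ and $W_v$. All other pairs of them are disjoint. Thus $D$ has a $K_h$ minor, a contradiction. □

We also need a routine combination of ball growing and iterative reweighting.

**LEMMA 5:** Let $M\ge2$, let $\Gamma$ be a graph with at most $M$ vertices, and let $0<\gamma\le1$. Put $\ell=\lceil\gamma^{-1}\log_2M\rceil$ and $\rho=\lceil4\gamma^{-1}\log_2M\rceil$. In time polynomial in $M/\gamma$, we can compute vertex sets $E_1,\dots,E_\ell$ with two properties. Each vertex lies in at most $3\gamma\ell$ of them. Each component of each $\Gamma-E_i$ lies within distance $\rho$ of a single vertex of $\Gamma$.

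**PROOF:** Start with unit vertex weights. In round $i$, grow breadth-first layers from any vertex until the next layer weighs at most $\gamma$ times the set grown so far. Put that layer into $E_i$, remove it together with the grown set, and continue in the remaining graph. When no vertex remains, $E_i$ has at most a $\gamma$ fraction of the total weight. Double the weights on $E_i$, restore the graph, and start the next round.

The total weight never exceeds $Me^{\gamma\ell}\le M^4$. A set grown to radius $j$ weighs at least $(1+\gamma)^j\ge2^{\gamma j}$, so $j\le\rho$. A vertex that lies in $c$ of the sets has final weight $2^c\le Me^{\gamma\ell}$, so $c\le3\gamma\ell$. □

### 2.3. Subproblems

A *subproblem* consists of a set $J\subseteq I\setminus\{\bot\}$ of *free* offers, a set $Q$ of contracts, and a list of rules. A solution is a set $Z\subseteq J$.

Each rule asks that $Z$ meet its *target*, which is the intersection of a ball with $J$. The rule is either unconditional, or has a premise $x\in J$ and target $B^+(x)\cap J$. A contract is fulfilled if $Z\cap B_i=\{x_i\}\cap J$ for all $i$. We maintain two invariants.

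- **(I1)** Every target is nonempty. In particular, $Z=J$ is feasible.
- **(I2)** The scope of every contract in $Q$ meets $J$. If its offer $x_i$ is not in $J$, then its balls $B_{i'}$ with $i'>i$ do not meet $J$.

The initial subproblem has $J=I\setminus\{\bot\}$. We omit the conditional rules that $\bot$ satisfies and the contracts that require $\bot$ to be closed. This subproblem is equivalent to the selection problem, and both invariants hold.

We use two operations on subproblems.

**Fixing.** Given a sequence of contracts from $Q$, let $O$ and $C$ be the free offers that they require to be open and closed, respectively. Whenever the target of a conditional rule is contained in $C$, add its premise to $C$, and repeat until nothing changes. The operation *fails* if $C$ now meets $O$ or contains the target of an unconditional rule.

Otherwise, open $O$, close $C$, and put $J'=J\setminus(O\cup C)$. Then:

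1. Delete the rules whose target meets $O$ or whose premise lies in $C$.
2. Restrict the other targets to $J'$, and make any rule with premise in $O$ unconditional.
3. Delete the contracts contradicted by these decisions.
4. *Collect* the remaining contracts whose scope misses $J'$; they are already fulfilled. Let $Q'$ be the rest.

A feasible solution of the new subproblem, together with $O$, is feasible for the old one. Conversely, let $Z$ be a feasible solution that fulfills the given contracts. Then $Z$ contains $O$ and avoids $C$. So fixing succeeds, $Z\cap J'$ is feasible, and no contract fulfilled by $Z$ is deleted.

Invariant (I1) holds by construction. For (I2), let $x_i\in J\setminus J'$ be an offer of a contract $q\in Q'$. As $q$ was not deleted, $x_i\in O$. So $x_i$ is also an offer of one of the given contracts. The later balls of $q$ depend only on $x_i$. They are therefore balls of that contract as well, and they miss $J'$.

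**Splitting.** After fixing, let $D$ be the graph that Lemma 3 gives for the sites $J'$. If $x$ is the premise of a remaining rule, let $f(x)\in J'$ be the owner of its marked node. By (I1), this owner exists and belongs to the target of the rule. It is adjacent to $x$ in $D$.

The *chain* of $x\in J'$ is the sequence $x,f(x),f(f(x)),\dots$, continued as long as it is defined. The first arcs of its members lie along a walk, so a chain has at most $r$ members. For any contract $q\in Q$, put $S'_q=S_q\cap J'$ and define its *region*
$$R_q=\{x\in J':\text{the chain of }x\text{ meets }S'_q\}.$$

For $q\in Q'$, both $S'_q$ and $R_q$ are connected in $D$. To see this, let $i^*$ be the first index with $x_{i^*}\notin J'$. By (I2), only $B_0,\dots,B_{i^*}$ contribute to $S'_q$. Each nonempty set $B_i\cap J'$ is connected. For $i<i^*$, the offer $x_i\in B_i\cap J'$ is adjacent to the best member of $B_{i+1}\cap J'$, if that set is nonempty. Thus $S'_q$ is connected. Every other member of $R_q$ is joined to it along a chain within $R_q$.

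Let $\Gamma$ be the touching graph of the regions $R_q$, $q\in Q'$. Given an induced subgraph of $\Gamma$ with components $Q_1,Q_2,\dots$, put
$$J_i=\bigcup_{q\in Q_i}R_q,\qquad X=J'\setminus\bigcup_iJ_i .$$
The $i$th *part* has free offers $J_i$, contracts $Q_i$, and the rules whose target lies in $J_i$.

**LEMMA 6:** The parts are subproblems satisfying (I1) and (I2). Every feasible solution on $J'$ restricts to feasible solutions of the parts. If each $Z_i$ is feasible for part $i$, then $X\cup\bigcup_iZ_i$ is feasible on $J'$. In both directions, fulfillment of the contracts in $Q_i$ is preserved.

**PROOF:** The sets $J_i$ are pairwise disjoint, and no edge of $D$ joins two of them. Every target is nonempty and connected. Hence it either meets $X$ or lies in a single $J_i$.

In the first case, opening $X$ satisfies the rule. In the second case, the rule belongs to part $i$. If it has a premise $x$, then $f(x)\in J_i$, and so $x\in J_i$ by the definition of regions. Thus the rules of part $i$ involve only $J_i$.

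Finally, $S_q\cap J_i=S'_q$ for $q\in Q_i$. This gives (I2) and the statement about contracts. □

We now show that a small sample makes regions rarely touch. By the theorem of Kostochka and Thomason (see [21]), there is a number $\kappa=O(h\sqrt{\log h})$, $\kappa\ge1$, such that every simple $K_h$-minor-free graph on $g$ vertices has at most $\kappa g$ edges. We use this bound twice, in the manner of Clarkson and Shor [13].

**LEMMA 7:** Let $F$ be the set of contracts fulfilled by a feasible solution of a subproblem, and let $\mu$ be a probability distribution on $F$. For $0<\beta\le1$, put
$$g=\lceil6\kappa/\beta\rceil+1,\qquad \delta=\Big(\frac{\beta}{6rg}\Big)^2,\qquad \sigma=\lceil2\kappa(r+1)/\delta\rceil .$$
There is a sequence of $\sigma$ contracts from $F$ such that, after fixing it,
$$\Pr[R_q\text{ touches }R_{q'}]\le\beta$$
for independent $q,q'\sim\mu$. Here collected contracts have empty regions.

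**PROOF:** We first control intersections of scopes. Draw $q_1,\dots,q_{\sigma+2}$ independently from $\mu$. Call a pair of distinct indices $\{i,j\}$ *special* if some offer lies in the scopes with these two indices and in no other sampled scope.

Reverse all arcs of $G$. Regard each ball $B(v,\theta)$ of each sampled contract as a separate site, with location $v$ and weight $-\theta$. There are at most $(r+1)(\sigma+2)$ sites. An offer $x$ lies in $B(v,\theta)$ exactly when
$$\operatorname{dist}(v,\operatorname{loc}x)-\theta\le-\omega(x).$$
So the sites that contain $x$ form a ball of the reversed network, centered at $\operatorname{loc}x$. They are connected in the graph of Lemma 3. For each special pair $\{i,j\}$, that graph therefore has an edge between a ball of $q_i$ and a ball of $q_j$.

It follows that at most $\kappa(r+1)(\sigma+2)$ pairs are special. By symmetry, the last two indices form a special pair with probability at most $2\kappa(r+1)/(\sigma+1)\le\delta$. Choose $q_1,\dots,q_\sigma$ so that this bound holds conditionally, and fix them. Their scopes miss $J'$, and hence
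$$\Pr[S'_q\cap S'_{q'}\ne\emptyset]\le\delta .\tag{3}$$
In particular, each offer belongs to $S'_q$ with probability at most $\sqrt\delta$.

We next pass from scopes to regions. Draw $g$ new contracts independently, and denote their restricted scopes by $S'_1,\dots,S'_g$. By (3), these sets are pairwise disjoint except with probability at most $g^2\delta$.

When they are disjoint, assign each offer to the first of these sets that its chain meets, if there is one. The nonempty classes are disjoint and connected in $D$. Contracting them shows that at most $\kappa g$ pairs of classes are adjacent. By symmetry, the probability that the scopes are disjoint and classes 1 and 2 are adjacent is at most $2\kappa/(g-1)$.

Suppose that the regions of the first two contracts touch. Choose equal or adjacent offers $x$ and $y$ in these regions, depending only on these two contracts. Their chains contain at most $2r$ offers. These avoid $S'_3,\dots,S'_g$ except with probability at most $2rg\sqrt\delta$.

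Assume that they do, and that the scopes are disjoint. Follow the chain of $x$ until it reaches $S'_1$, and the chain of $y$ until it reaches $S'_2$. This gives a walk from class 1 to class 2 that stays in these two classes, so the classes are adjacent. Altogether,
$$\Pr[R_q\text{ touches }R_{q'}]\le\frac{2\kappa}{g-1}+g^2\delta+2rg\sqrt\delta\le\beta .\qquad\square$$

### 2.4. The Algorithm

**PROOF OF THEOREM 1:** Let $M=\max\{2,n|I|\}$, which bounds the number of contracts. Put
$$\Delta=\lceil2h^2\ln M\rceil+1,\qquad \gamma=\frac{\varepsilon}{5\Delta}.$$
Take $\ell$ and $\rho$ from Lemma 5, and then $\lambda$ from Lemma 4. Put
$$\eta=\frac\gamma\lambda,\qquad b=\lceil\eta^{-1}\ln(3M)\rceil,\qquad \beta=\frac{\gamma}{2b},$$
and take $\sigma$ from Lemma 7. The numbers $\Delta,\ell,\lambda,b,\sigma$ are polynomial in $h$, $r$, $1/\varepsilon$, and $\log M$.

Given a subproblem, the algorithm records $J$ as a candidate solution. If $Q\ne\emptyset$, it also tries every combination of the following choices:

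1. a sequence of $\sigma$ contracts from $Q$ for which fixing succeeds, giving $O$, $Q'$, and $\Gamma$;
2. a set $A\subseteq Q'$ with $|A|\le b+\lambda$;
3. one of the sets $E$ that Lemma 5 computes for $\Gamma-N[A]$.

If every component of $\Gamma-N[A]-E$ has at most $\chi|Q|$ vertices, the algorithm splits along these components and solves the parts recursively. It records the union of their solutions with $O$ and $X$. It returns a candidate of largest weight. All candidates are feasible, by (I1) and Lemma 6.

*Approximation ratio.* We show by induction on $j$ that, if $|Q|<\chi^{-j}$, the algorithm obtains at least $(1-5\gamma)^j$ times the optimal weight. For $j=0$, the set $Q$ is empty.

Let $j\ge1$, and take an optimal solution, which we may assume has weight $W>0$. Let $\mu(q)$ be the weight of $q$ divided by $W$ if this solution fulfills $q$, and $0$ otherwise. Make the first choice according to Lemma 7. Then
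$$\sum_{q\in Q'}\mu(q)\,\mu(N[q])\le\beta .$$

Call a contract $q\in Q'$ *heavy* if $\mu(N[q])>\eta$. Draw $b$ contracts from $\mu$, and let $A'$ consist of those that lie in $Q'$. A given heavy contract lies outside $N[A']$ with probability at most $e^{-\eta b}\le1/(3M)$. The expectation of $\mu(N[A'])$ is at most $b\beta=\gamma/2$. By the union bound and Markov's inequality, there is an outcome in which $N[A']$ contains all heavy contracts and $\mu(N[A'])\le\gamma$.

Apply Lemma 4 to $\Gamma-N[A']$, obtaining a set $A''$. None of its members is heavy, so $\mu(N[A''])\le\lambda\eta=\gamma$. Make the second choice $A=A'\cup A''$.

By Lemma 5 and averaging, some third choice satisfies $\mu(E)\le3\gamma$. Each component of $\Gamma-N[A]-E$ lies within distance $\rho$ of one vertex in $\Gamma-N[A]$. By the choice of $A''$, it has at most $\chi|Q|$ vertices. So the algorithm recurses for these choices.

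Among the contracts fulfilled by the optimal solution, those that are collected or belong to a part have total weight at least $(1-5\gamma)W$. By Lemma 6, the optimal solution restricts to feasible solutions of the parts that fulfill their share of these contracts. The induction hypothesis now gives a candidate of weight at least $(1-5\gamma)^jW$.

Since $M<\chi^{-\Delta}$, the initial call obtains at least a fraction $(1-5\gamma)^\Delta\ge1-\varepsilon$ of the optimal weight. By Lemmas 1 and 2, we get feasible tariffs with revenue at least $(1-4\varepsilon)\Pi^*$. It remains to replace $\varepsilon$ by $\varepsilon/4$.

*Running time.* The recursion has depth at most $\Delta$. Each call tries at most $\ell(M+1)^{\sigma+b+\lambda}$ combinations. Each combination produces at most $M$ parts and takes time polynomial in $M$, $L$, and the parameters above. Since $\log M=O(r\log(L/\varepsilon))$, the stated bound follows. Randomness was used only to prove that good choices exist. □

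### 2.5. Discussion

Uniform pricing does not benefit from an excluded minor. After its destinations are merged, the worst-case example of [6] has a tree as its network. The gain in Theorem 1 thus depends on choosing different tariffs for different bridges.

Some loss is unavoidable. The vertex cover reduction of [14], applied to planar graphs as in [11], shows that RTP with a common destination is strongly NP-hard even when $G-t$ is planar.

The exponent in our running time is large, and the algorithm is not meant for implementation. We do not know whether a polynomial time scheme exists. We also leave open whether the bound on the number of rivers can be removed.

## 3. GENERAL NETWORKS AND TWO DESTINATIONS

We use Zuckerman's theorem [22]: for every $\varepsilon>0$, it is NP-hard to approximate a maximum independent set in a graph with $\nu$ vertices within $\nu^{1-\varepsilon}$. We denote the size of a maximum independent set by $\alpha$.

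Our first reduction modifies that of [6] by collecting revenue from pairs of vertices.

**THEOREM 2:** For every $\varepsilon\in(0,1)$, the all-service RTP on general networks is NP-hard to approximate within $n^{1-\varepsilon}$, even with unit demands and a common destination.

**PROOF:** Given a graph with $\nu$ vertices, create one tariff arc $a_v$ into $t$ for each vertex $v$. Create a client for each edge $\{v,w\}$ and for each ordered pair $(v,w)$ of vertices, allowing $v=w$. Each client has her own origin, joined by arcs of cost zero to the tails of $a_v$ and $a_w$. There are $n\le2\nu^2$ clients. Edge clients have reservation cost $1$, and pair clients have reservation cost $n$.

Charging $n$ on a maximum independent set and $1$ elsewhere serves everyone and earns at least $n\alpha^2$.

Conversely, for any feasible tariffs, the set $S$ of vertices with tariff above $1$ is independent. Only pair clients with both vertices in $S$ pay more than $1$. The revenue is therefore at most $n(|S|^2+1)$.

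An $n^{1-\varepsilon}$-approximation would thus give an independent set of size $z=\max\{|S|,1\}$ with $2z^2\ge\alpha^2/n^{1-\varepsilon}$. This implies $z\ge\alpha/(2\nu^{1-\varepsilon})$, and the theorem follows. □

Together with the APX-hardness proved in [6], Theorems 1 and 2 give a complete classification of minor-closed classes.

**COROLLARY 1:** Suppose that NP does not have quasi-polynomial time algorithms. With a common destination, RTP has a quasi-polynomial time approximation scheme on a minor-closed class of networks if and only if the class omits at least one graph. The same holds for the all-service RTP.

A second destination is enough to break this classification.

**THEOREM 3:** Consider instances with one river, unit demands, and two destinations whose deletion leaves a planar network. These networks are $K_7$-minor-free. On them, RTP is APX-hard, and the all-service RTP is NP-hard to approximate within $n^{1/2-\varepsilon}$ for every $\varepsilon\in(0,1/2)$.

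**PROOF:** Take a graph without isolated vertices, with vertices $1,\dots,\nu$ and edges $1,\dots,e$. Let $\Lambda\ge2$ be an integer.

Build a grid with nodes $(i,j)$ for $0\le i\le\nu$ and $0\le j\le e$. Its arcs have cost zero and increase one coordinate by one. Whenever vertex $i$ is an end of edge $j$, add a tariff arc from $(i,j)$ to a new node. Join that node to a destination $t'$ at cost $i(\Lambda+1)$, and to a destination $t''$ at cost $j(\Lambda+1)$. Deleting $t'$ and $t''$ leaves a grid with pendant nodes.

The client of vertex $i$ travels from $(i,0)$ to $t'$ and has reservation cost $i(\Lambda+1)+\Lambda$. She can reach only rows $i'\ge i$ and can afford only rows $i'\le i$. She therefore pays the least tariff in row $i$, provided it is at most $\Lambda$.

The client of edge $j$ travels from $(0,j)$ to $t''$ and has reservation cost $j(\Lambda+1)+1$. In the same way, she pays the least tariff in column $j$, provided it is at most $1$.

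Let $C$ be the set of rows containing a tariff of at most $1$, and let $e_C$ be the number of edges not covered by $C$. The revenue is at most
$$\Lambda(\nu-|C|)+|C|+e-e_C .\tag{4}$$
For every $C$, this bound is attained by charging $1$ in the rows of $C$ and $\Lambda$ elsewhere.

For RTP, take $\Lambda=2$ and a cubic graph. Then (4) equals $2\nu+e-(|C|+e_C)$, and $C$ extends to a vertex cover of size at most $|C|+e_C$. Let $c^*$ be the size of a minimum vertex cover. As $c^*\ge\nu/2$, we have $\Pi^*=2\nu+e-c^*\le6c^*$. Any tariffs with revenue $\Pi$ give a vertex cover of size at most $c^*+\Pi^*-\Pi$. Vertex cover is APX-hard on cubic graphs [2], which proves the first claim.

For the all-service RTP, take $\Lambda=n=\nu+e\le\nu^2$. Tariffs can be feasible only if the complement $S$ of $C$ is independent. By (4), their revenue is then at most $n(|S|+1)$, while $\Pi^*\ge n\alpha$. An $n^{1/2-\varepsilon}$-approximation would give an independent set of size $\max\{|S|,1\}\ge\alpha/(2\nu^{1-2\varepsilon})$. This proves the second claim. □

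## REFERENCES

[1] A. Adamaszek and A. Wiese, Approximation schemes for maximum weight independent set of rectangles, Proc. FOCS, 2013.

[2] P. Alimonti and V. Kann, Some APX-completeness results for cubic graphs, Theoret Comput Sci 237 (2000), 123–134.

[3] D. Bilò, L. Gualà, G. Proietti, and P. Widmayer, Computational aspects of a 2-player Stackelberg shortest paths tree game, Proc. WINE, 2008.

[4] P. Biswal, J.R. Lee, and S. Rao, Eigenvalue bounds, spectral partitioning, and metrical deformations via flows, J ACM 57 (2010).

[5] É. Bonnet and Y. Chang, QPTAS for Max Weight Independent Set in graphs with strongly edge-sublinear separators, arXiv:2610.16025, 2026.

[6] M. Bouhtou, A. Grigoriev, S. van Hoesel, A.F. van der Kraaij, F.C.R. Spieksma, and M. Uetz, Pricing bridges to cross a river, Naval Res Logist 54 (2007), 411–420.

[7] N. Bousquet, W. Cames van Batenburg, L. Esperet, G. Joret, W. Lochet, C. Muller, and F. Pirot, Packing and covering balls in graphs excluding a minor, arXiv:2001.04517, 2020.

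[8] P. Briest, M. Hoefer, and P. Krysta, Stackelberg network pricing games, arXiv:0802.2841, 2008.

[9] R. Browne and H.-C. Chang, Single-criteria metric r-dominating set problem via minor-preserving support, arXiv:2604.00219, 2026.

[10] P. Chalermsook, J. Chuzhoy, S. Kannan, and S. Khanna, Improved hardness results for profit maximization pricing problems with unlimited supply, Proc. APPROX, 2012.

[11] P. Chalermsook, K. Elbassioni, D. Nanongkai, and H. Sun, Geometric pricing: How low dimensionality helps in approximability, arXiv:1202.2840, 2012.

[12] P. Chalermsook, B. Laekhanukit, and D. Nanongkai, Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses, arXiv:1308.2617, 2013.

[13] K.L. Clarkson and P.W. Shor, Applications of random sampling in computational geometry, II, Discrete Comput Geom 4 (1989), 387–421.

[14] V. Guruswami, J.D. Hartline, A.R. Karlin, D. Kempe, C. Kenyon, and F. McSherry, On profit-maximizing envy-free pricing, Proc. SODA, 2005, pp. 1164–1173.

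[15] J.D. Hartline and V. Koltun, Near-optimal pricing in near-linear time, Proc. WADS, 2005.

[16] T. Korhonen and D. Lokshtanov, Induced-minor-free graphs: Separator theorem, subexponential algorithms, and improved hardness of recognition, arXiv:2308.04795, 2023.

[17] M. Labbé, P. Marcotte, and G. Savard, A bilevel model of taxation and its application to optimal highway pricing, Manage Sci 44 (1998), 1608–1622.

[18] J.R. Lee, Separators in region intersection graphs, Proc. ITCS, 2017.

[19] M. Pilipczuk, E.J. van Leeuwen, and A. Wiese, Quasi-polynomial time approximation schemes for packing and covering problems in planar graphs, arXiv:1807.07626, 2018.

[20] S. Roch, P. Marcotte, and G. Savard, An approximation algorithm for Stackelberg network pricing, arXiv:cs/0409054, 2004.

[21] A. Thomason, An extremal function for contractions of graphs, Math Proc Cambridge Philos Soc 95 (1984), 261–265.

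[22] D. Zuckerman, Linear degree extractors and the inapproximability of Max Clique and Chromatic Number, Theory Comput 3 (2007), 103–128.
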